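# A SHORT PROOF OF TARŁOWSKI'S GLOBAL CONVERGENCE THEOREM FOR INHOMOGENEOUS MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function on a compact metric space, and let $X_{t+1}=T_t(X_t,Y_t)$ be a process on that space driven by independent noise. A theorem of Tarłowski says that $X_t$ approaches the global minimizers of $f$ in mean under the following assumptions. For each level above the minimum, infinitely many steps come from a compact family satisfying a semicontinuity condition and strictly lowering $f$ in expectation above that level. The permitted increases, and their sums between such steps, tend to zero. We prove this theorem in full from one scalar recursion, without dynamical systems on spaces of measures. Its application to Simulated Annealing is shortened in the same way.

## 1. Introduction

Consider a continuous function $f$ on a compact metric space $(A,d)$, normalized by $\min f=0$, and put $A^\star=f^{-1}(0)$. Many randomized methods that search for $A^\star$ have the form

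$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,2,\dots, \tag{1.1}$$

with independent inputs $Y_t$. Ombach and Tarłowski [7, 8, 11] gave convergence criteria for methods in which $f(X_t)$ is a supermartingale. Tarłowski [12, Theorem 2] then allowed the expected value of $f$ to increase slightly near $A^\star$, as it may in Simulated Annealing. His theorem is Theorem 1 below.

The proof in [12], the only one we know of, occupies Sections 5–7 of that paper. It imports from [11] a semicontinuity property of Foias operators and develops three abstract attraction results (Lemma 5 and Theorems 6 and 7 there). It then verifies their hypotheses for a skew product on pairs consisting of a sequence of steps and a probability measure. This verification needs a uniform decrease estimate for measures and a separate induction bounding all future increases.

The proof given here follows only the numbers $w_t=Ef(X_t)-\varepsilon$. Above the level $\varepsilon$, compactness shows that an improving step contracts $f-\varepsilon$ in expectation by a factor $q\in(0,1)$. Below that level $f-\varepsilon$ is negative, so $f-\varepsilon\le q(f-\varepsilon)$, and the same contraction holds automatically, up to the permitted increase. Thus a single linear inequality is valid on all of $A$, and it can be integrated without knowing anything about the law of $X_t$. The outcome is $\limsup w_t\le q\limsup w_t$, which gives the theorem.

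The ingredients are not new. The Lyapunov function $Ef(X_t)$ comes from the papers above. So does the use of semicontinuity and compactness to make a strict decrease uniform; see the proof of [12, Lemma 6]. Linear drift inequalities are the geometric Foster–Lyapunov conditions of [6], and Foster–Lyapunov criteria were applied to annealing in [1]. In evolutionary computation such inequalities are called multiplicative drift [4]. The closest form to ours is [3, Lemma 3], which has an additive error and was also used to simplify earlier proofs. Our contribution is to show that the hypotheses of [12] yield such an inequality, and that it replaces the whole dynamical argument.

Section 2 compares two modes of convergence. Section 3 states the theorem and its special cases, and Section 4 treats Simulated Annealing. The proof of the theorem is in Sections 5 and 6 and the Appendix. It does not use Section 4 or any cited result.

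## 2. Two Modes of Global Convergence

Write $M=\max f$ and $d(x,A^\star)=\inf_{a\in A^\star}d(x,a)$. The error of a method can be measured by $f(X_t)$ or by $d(X_t,A^\star)$. The following elementary fact (compare [12, Observation 1]) lets us consider only the first. It is proved in the Appendix.

**Observation 1.** *For every $\varepsilon>0$ there is a constant $C$ such that $d(x,A^\star)\le\varepsilon+Cf(x)$ on $A$. Consequently, $Ef(X_t)\to0$ implies $Ed(X_t,A^\star)\to0$.*

## 3. Main Result and Conclusions

The setting is that of [12]. The space $(B,d)$ is separable metric and the maps $T_t\colon A\times B\to A$ are Borel. The variable $X_0$ takes values in $A$, each $Y_t$ takes values in $B$ and has law $\nu_t$, and $X_0,Y_0,Y_1,\dots$ are independent. The process $X_t$ is given by (1.1).

Let $\mathcal T$ be the space of Borel maps $A\times B\to A$ with the topology of uniform convergence. Let $\mathcal N$ be the space of Borel probability measures on $B$ with the weak topology. Products carry the product topology. For $u=(T,\nu)\in\mathcal T\times\mathcal N$ and $x\in A$ put

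$$F(u,x)=\int_B f(T(x,y))\,\nu(dy).$$

Set $u_t=(T_t,\nu_t)$. Since $X_t$ and $Y_t$ are independent, Fubini's theorem gives

$$Ef(X_{t+1})=EF(u_t,X_t). \tag{3.1}$$

In this notation, the two sets defined in [12] for $\delta>0$ are

$$U(\delta)=\{u:\ F(u,x)\le\max\{f(x),\delta\}\text{ for all }x\in A\},$$

$$U_0(\delta)=\{u\in U(\delta):\ F(u,x)<f(x)\text{ whenever }f(x)\ge\delta\}.$$

Call $(T,\nu)$ *regular* if, for each $x\in A$, the function $f\circ T$ is upper semicontinuous at $(x,y)$ for $\nu$-almost every $y$.

**Theorem 1** ([12, Theorem 2])**.** *Let $U_0^1\supset U_0^2\supset\cdots$ be compact sets with $U_0^k\subset U_0(1/k)$, and let $\delta_t>0$. Suppose that:*

- **(A1)** *every element of every $U_0^k$ is regular;*
- **(B1)** *$u_t\in U(\delta_t)$ for all $t$, and $\delta_t\to0$;*
- **(C1)** *for each $k$ there are times $t_0^k<t_1^k<\cdots$ such that $u_{t_n^k}\in U_0^k$ and*

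$$S_n^k:=\sum_{t_n^k<i<t_{n+1}^k}\delta_i\longrightarrow0\qquad(n\to\infty).$$

*Then $Ef(X_t)\to0$ and $Ed(X_t,A^\star)\to0$.*

Positivity of $\delta_t$ is implicit in [12], where $U(\delta)$ is defined only for $\delta>0$.

**Remark 1.** The proof does not use that the sets $U_0^k$ are nested. From the inclusion $U_0^k\subset U_0(1/k)$ it uses only the strict inequality on $\{f\ge1/k\}$.

Two special cases are singled out in [12].

1. If $u_t\in U_0^{k_t}$ with $k_t\to\infty$, then (B1) holds with $\delta_t=1/k_t$. For each $k$ all late steps lie in $U_0^k$, so (C1) holds with empty sums.
2. Suppose that $F(u_t,\cdot)\le f$ for all $t$. Suppose also that infinitely many $u_t$ lie in a compact set $K$ of regular pairs $u$ satisfying $F(u,\cdot)<f$ off $A^\star$. By Remark 1 we may take $U_0^k=K$ and $\delta_t=2^{-t}$. Here $f(X_t)$ is a nonnegative supermartingale, so Doob's convergence theorem makes the convergence almost sure. This is the criterion of [11].

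## 4. Simulated Annealing

Let $Q\colon A\times B\to A$ be Borel. Let the variables $\xi_t$ have a common law $\nu\in\mathcal N$, let the $r_t$ be uniform on $[0,1]$, and assume that all of these and $X_0$ are independent. Fix temperatures $\beta_t\ge0$ and put $\Delta_t=f(Q(X_t,\xi_t))-f(X_t)$. The algorithm is

$$X_{t+1}=\begin{cases}Q(X_t,\xi_t)&\text{if }\Delta_t\le0\text{ or }r_t\le e^{-\Delta_t/\beta_t},\\ X_t&\text{otherwise,}\end{cases}$$

where the exponential is read as $0$ when $\beta_t=0$.

The next result is [12, Theorem 5], with continuity weakened to upper semicontinuity. Convergence with no restriction on the cooling rate was obtained earlier, under other assumptions, by Bélisle [2].

**Theorem 2.** *Suppose that $(Q,\nu)$ is regular, that $\beta_t\to0$, and that $\nu\{y:f(Q(x,y))<f(x)\}>0$ for every $x\notin A^\star$. Then $Ef(X_t)\to0$ and $Ed(X_t,A^\star)\to0$.*

*Proof.* Let $G(x,y)=Q(x,y)$ if $f(Q(x,y))\le f(x)$, and $G(x,y)=x$ otherwise. Then $f(G(x,y))=\min\{f(x),f(Q(x,y))\}$. Hence $u=(G,\nu)$ is regular, and $F(u,\cdot)\le f$ with strict inequality off $A^\star$.

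An uphill proposal of height $\Delta$ adds $\Delta e^{-\Delta/\beta_t}\le\beta_t$ to $f$ on average. Therefore $Ef(X_{t+1})\le EF(u,X_t)+\beta_t$.

Fix $\varepsilon>0$ and put $w_t=Ef(X_t)-\varepsilon$. Lemma 2 below, with $K=\{u\}$ and $\delta=0$, gives $w_{t+1}\le qw_t+\beta_t$ for some $q\in(0,1)$. As $w_t$ is bounded, it follows that $\limsup w_t\le0$. Now let $\varepsilon\to0$ and apply Observation 1. □

## 5. Weak Convergence and Semicontinuity

We need one fact about weak convergence. It is a version of [12, Proposition 1] for point masses, and an instance of Fatou's lemma for varying measures [5, 10]. We prove it from the definitions, using the classical Pasch–Hausdorff Lipschitz envelope (see [9, Chapter 9]).

**Lemma 1.** *If $u=(T,\nu)$ is regular and $x\in A$, then $F$ is upper semicontinuous at $(u,x)$.*

*Proof.* Put $g=f\circ T$ and, for $L=1,2,\dots$,

$$g_L(y)=\sup_{(a,b)\in A\times B}\big[g(a,b)-L\,d(a,x)-L\,d(b,y)\big].$$

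This function is $L$-Lipschitz, and $0\le g(x,y)\le g_L(y)\le M$. Pairs with $d(a,x)+d(b,y)>M/L$ give negative values and do not affect the supremum. Hence $g_L(y)\to g(x,y)$ whenever $g$ is upper semicontinuous at $(x,y)$, and so for $\nu$-almost every $y$.

The choice $(a,b)=(x',y)$ shows that $g(x',y)\le L\,d(x',x)+g_L(y)$. Thus, for all $u'=(T',\nu')$ and $x'\in A$,

$$F(u',x')\le\sup|f\circ T'-f\circ T|+L\,d(x',x)+\int_B g_L\,d\nu'.$$

Let $(u',x')\to(u,x)$. The right side tends to $\int g_L\,d\nu$, because $f$ is uniformly continuous and $g_L$ is bounded and continuous. So $\limsup F(u',x')\le\int g_L\,d\nu$ for every $L$. By bounded convergence, this integral tends to $F(u,x)$ as $L\to\infty$. □

## 6. The Proof

The inequality described in the Introduction is the following.

**Lemma 2.** *Let $\varepsilon>0$, and let $K$ be a compact set of regular pairs such that $F(u,x)<f(x)$ whenever $u\in K$ and $f(x)\ge\varepsilon$. Then there is $q\in(0,1)$ such that, for all $\delta\ge0$ and all $u\in K$ with $F(u,\cdot)\le f+\delta$,*

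$$F(u,x)-\varepsilon\le q\,(f(x)-\varepsilon)+\delta\qquad\text{for every }x\in A. \tag{6.1}$$

*Proof.* By Lemma 1, the ratio $F(u,x)/f(x)$ is upper semicontinuous on the compact set $K\times\{f\ge\varepsilon\}$. Its values are less than $1$, and it attains its maximum if this set is nonempty. It is therefore bounded by some $q\in(0,1)$.

If $f(x)\ge\varepsilon$, then $F(u,x)-\varepsilon\le qf(x)-\varepsilon\le q(f(x)-\varepsilon)$.

If $f(x)<\varepsilon$, then $F(u,x)-\varepsilon\le f(x)-\varepsilon+\delta\le q(f(x)-\varepsilon)+\delta$. □

*Proof of Theorem 1.* Fix $k$, write $t_n=t_n^k$ and $S_n=S_n^k$, and put $w_t=Ef(X_t)-1/k$. Take $q$ from Lemma 2 for $K=U_0^k$ and $\varepsilon=1/k$.

By (B1), we have $F(u_t,\cdot)\le f+\delta_t$ for every $t$. In particular, (6.1) holds for $u=u_{t_n}$ and $\delta=\delta_{t_n}$. Taking expectations by (3.1), we get

$$w_{t+1}\le w_t+\delta_t\quad\text{for all }t,\qquad\quad w_{t_n+1}\le q\,w_{t_n}+\delta_{t_n}\quad\text{for all }n.$$

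Use the second inequality at time $t_n$ and the first at the times that follow it. This yields

$$w_t\le q\,w_{t_n}+\delta_{t_n}+S_n\qquad\text{for }t_n<t\le t_{n+1}. \tag{6.2}$$

These intervals cover all $t>t_0$, and $\delta_{t_n}+S_n\to0$ by (B1) and (C1). The number $\ell=\limsup_t w_t$ is finite because $f$ is bounded, and (6.2) gives

$$\ell\le q\limsup_n w_{t_n}\le q\,\ell.$$

Hence $\ell\le0$, that is, $\limsup_t Ef(X_t)\le1/k$. Since $k$ was arbitrary and $f\ge0$, we obtain $Ef(X_t)\to0$. By Observation 1, also $Ed(X_t,A^\star)\to0$. □

The same recursion gives an explicit bound.

**Theorem 3.** *Assume the hypotheses of Theorem 1, fix $k$, and let $q$, $t_n$, $S_n$ be as in its proof. For every law of $X_0$ and all $t_n<t\le t_{n+1}$,*

$$Ef(X_t)\le\frac1k+Mq^{n+1}+\sum_{j=0}^{n}q^{\,n-j}(\delta_{t_j}+S_j).$$

*In particular, both limits in Theorem 1 are uniform in the law of $X_0$.*

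*Proof.* Iterate (6.2), starting from $w_{t_0}\le M$. The resulting bound does not depend on $X_0$. It tends to $1/k$ as $n\to\infty$, because $q<1$ and $\delta_{t_j}+S_j\to0$. This gives uniformity for $Ef(X_t)$, and the inequality in Observation 1 transfers it to $Ed(X_t,A^\star)$. □

By Markov's inequality, for each $\varepsilon>0$ we thus have $P(d(X_t,A^\star)<\varepsilon)\ge1-\varepsilon$ from some time on, and this time does not depend on the initial law. This contains the stability statement [12, Theorem 9].

## 7. Appendix

*Proof of Observation 1.* On the compact set $\{x:d(x,A^\star)\ge\varepsilon\}$ the function $f$ is continuous and positive, so $f\ge c$ there for some $c>0$. The inequality holds on $A$ with $C=\operatorname{diam}(A)/c$. If $Ef(X_t)\to0$, it gives $\limsup_t Ed(X_t,A^\star)\le\varepsilon$ for every $\varepsilon>0$. □

## References

[1] C. Andrieu, L. A. Breyer, A. Doucet, Convergence of simulated annealing using Foster–Lyapunov criteria, J. Appl. Probab. 38 (2001), 975–994.

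[2] C. J. P. Bélisle, Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$, J. Appl. Probab. 29 (1992), 885–895.

[3] B. Doerr, Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift, arXiv:2005.00853 (2020).

[4] B. Doerr, D. Johannsen, C. Winzen, Multiplicative drift analysis, Algorithmica 64 (2012), 673–697.

[5] E. A. Feinberg, P. O. Kasyanov, N. V. Zadoianchuk, Fatou's lemma for weakly converging probabilities, Theory Probab. Appl. 58 (2014), 683–689.

[6] S. Meyn, R. Tweedie, Markov Chains and Stochastic Stability, Springer, London, 1993.

[7] J. Ombach, A proof of convergence of general stochastic search for global minimum, J. Difference Equ. Appl. 13 (2007), 795–802.

[8] J. Ombach, D. Tarłowski, Nonautonomous stochastic search in global optimization, J. Nonlinear Sci. 22 (2012), 169–185.

[9] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

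[10] R. Serfozo, Convergence of Lebesgue integrals with varying measures, Sankhyā Ser. A 44 (1982), 380–402.

[11] D. Tarłowski, Nonautonomous stochastic search for global minimum in continuous optimization, J. Math. Anal. Appl. 412 (2014), 631–645.

[12] D. Tarłowski, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, J. Math. Anal. Appl. (2017), doi:10.1016/j.jmaa.2016.11.076.
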